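\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.9cm]{geometry}

\newcommand{\calS}{\mathcal S}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{The Memory Cost of Fast Constrained Monte Carlo on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G$ be a finite connected graph and let $\mu$ be a distribution whose support is not connected in $G$. We study processes that move along the edges of $G$ and are functions of a hidden nonhomogeneous Markov chain, not necessarily reversible. We require the empirical distribution to be within $O(t^{-\alpha})$ of $\mu$ in probability, and the law at time $t$ to be within $O(t^{-\beta})$ of $\mu$. For all $\alpha,\beta>0$ we determine how the number of hidden states has to grow. When $\alpha=\beta$, a bounded number suffices if and only if $\alpha\le 2/5$. For $2/5<\alpha<1/2$, order $\log t$ states are necessary and sufficient. The exponent $1/2$ requires a positive power of $t$, and every positive power is enough. No process has a larger exponent.
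\end{abstract}

\maketitle

\section{Introduction}

A sampler that moves along the edges of a graph may have to pass through states to which its target gives no mass. Cerqueti and De Santis \cite{CD} showed that no homogeneous Markov chain then has the right empirical distribution, and they built a nonhomogeneous one that does. On a graph with $N$ nodes, the kernel they use at time $t$ preserves a law at distance of order $t^{-1/(5N)}$ from the target. They leave the detailed study of the speed of convergence to future work. According to its abstract, the journal version \cite{CD2} adds some general arguments on this point; our references are to \cite{CD}.

The closest quantitative results concern freezing Markov chains \cite{DS,BC}. When the jump probabilities are of order $t^{-\beta}$, with $0<\beta<1$, Bouguet and Cloez \cite{BC} find that the empirical distribution fluctuates on the scale $t^{-\alpha}$, where $2\alpha+\beta=1$.

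A standard way to accelerate a chain is to give it memory. This is done by lifting \cite{DHN,CLP,ATS}, or by letting the transitions depend on past visits (see \cite{DA} for a recent example). Those works deal with targets of full support. Here we determine which polynomial rates are possible when the support is disconnected, and how much memory each of them costs.

Throughout, $G=(\calS,E)$ is a finite connected graph with $N$ nodes, and $\mu$ is a distribution on $\calS$ such that \emph{the induced subgraph $G[\supp\mu]$ is not connected}. This is case $(ii)$ of \cite{CD}. As there, a process $X=(X(t):t\in\N)$ is \emph{consistent} with $G$ if, almost surely, each step either follows an edge or stays in place. We write $\|\cdot\|$ for the total variation distance, $\mathcal L(X(t))$ for the law of $X(t)$, and
$$
L_t(x)=\frac1t\sum_{s=0}^{t-1}\one_{\{X(s)=x\}},\qquad x\in\calS .
$$

\begin{definition}\label{def:sampler}
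Let $\alpha,\beta>0$. A process $X$ consistent with $G$ is an \emph{$(\alpha,\beta)$-sampler} if the family $(t^\alpha\|L_t-\mu\|:t\ge1)$ is tight and $\|\mathcal L(X(t))-\mu\|=O(t^{-\beta})$.
\end{definition}

The two conditions correspond to the two uses of a Monte Carlo chain, computing averages and producing samples. The second alone is easy to meet, since a nonhomogeneous chain can reach $\mu$ exactly in finite time \cite{OZ} and then stop. The first forces the process to keep travelling between the components of the support.

\begin{definition}\label{def:memory}
Let $m:\N\to\N$ be nondecreasing. The process $X$ has \emph{memory $m$} if $X(t)=\pi_t(Z(t))$, where the maps $\pi_t$ are deterministic and $Z$ is a possibly nonhomogeneous Markov chain such that $Z(t)$ takes at most $m(t)$ values.
\end{definition}

Every Markov chain on $\calS$ has memory $N$. Knowledge of the time is free, as it is in \cite{CD} and for the strategies with a clock of \cite{HIN}. The question we address is the following.

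\begin{itemize}
\item[\textbf{Q:}] \emph{For which $(\alpha,\beta)$ is there an $(\alpha,\beta)$-sampler, and how fast must its memory grow?}
\end{itemize}

We answer \textbf{Q} for all $\alpha,\beta>0$. Bounded memory reaches exactly the region
$$
\alpha\le 1/2,\qquad 3\alpha+2\beta\le2 ,
$$
which contains the freezing line $2\alpha+\beta=1$ in its interior. Our main lower bound says that memory $o(\log t)$ reaches nothing more. It is sharp, because memory $O(\log t)$ reaches the whole interior of the region available to arbitrary processes.

The lower bounds hold in particular for all Markov chains on $\calS$. The constructions use hidden states and full knowledge of $G$ and $\mu$, and we do not require them to be reversible.

\section{Main results}

Set
\begin{equation}\label{param}
\sigma=1-\alpha-\max\{\alpha,\beta\},\qquad \gamma=\tfrac32\alpha+\beta-1 .
\end{equation}
The answer to \textbf{Q} depends only on the signs of these two numbers.
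\begin{itemize}
\item[$(i)$] If $\sigma<0$, there is no $(\alpha,\beta)$-sampler (Theorem \ref{lower}, part a).
\item[$(ii)$] If $\sigma\ge0$ and $\gamma\le0$, bounded memory suffices (Theorem \ref{upper}, part a).
\item[$(iii)$] If $\sigma>0$ and $\gamma>0$, memory of order $\log t$ is sufficient and necessary (part b of Theorems \ref{upper} and \ref{lower}).
\item[$(iv)$] If $\sigma=0$ and $\gamma>0$, memory $O(t^\eta)$ suffices for every $\eta>0$, and each sampler needs at least $t^\eta$ states for some $\eta>0$ (part c of Theorems \ref{upper} and \ref{lower}).
\end{itemize}
For $\alpha=\beta$ the four cases are $\alpha>\frac12$, $\alpha\le\frac25$, $\frac25<\alpha<\frac12$ and $\alpha=\frac12$.

Informally, the process must alternate between the components of the support about $t^\alpha$ times before time $t$, and it can afford $t^\sigma$ crossings for each alternation. A crossing must be spread over $t^\beta$ possible instants, so that the process is rarely seen outside the support. The occupation times, however, only tolerate an independent error of size $t^{1-3\alpha/2}$ for each alternation. The ratio of these two scales is $t^\gamma$. When $\gamma>0$, memory is needed to cancel the randomness of the crossing times.

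We begin with the constructions. A \emph{change} of a binary word $\omega=\omega_0\cdots\omega_{\ell-1}$ is an index $i$ with $\omega_{i-1}\ne\omega_i$. A \emph{switch} is a random binary word of fixed length that starts with $0$ and ends with $1$. It has \emph{width $w$} if its sequence of letters has constant memory $w$ in the sense of Definition \ref{def:memory}.

The next lemma gives a switch whose changes are hard to predict although its number of ones is deterministic. Its forward--backward--forward recursion resembles the one in Bennett's reversible simulation \cite{Be}.

\begin{lemma}\label{switch}
For all integers $k\ge2$ and $d\ge0$ there is a switch of length $2(4k-1)^d$ and width $1+d(k-1)$ with the following properties. Exactly half of its letters are ones, it has exactly $3^d$ changes, and each index is a change with probability at most $k^{-d}$.
\end{lemma}

\begin{proof}
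For $d=0$ take the word $01$. Let $\zeta_1,\zeta_2,\zeta_3$ be independent copies of the switch of level $d$, and let $\mathsf 0$ and $\mathsf 1$ be the constant words of the same length. Choose $i$ uniformly in $\{0,\dots,k-1\}$, independently of the copies. The switch of level $d+1$ is
$$
\mathsf 0^{\,i}\;\zeta_1\;\mathsf 1^{\,k-1+i}\;\bar\zeta_2\;\mathsf 0^{\,2k-2-i}\;\zeta_3\;\mathsf 1^{\,k-1-i},
$$
where the bar exchanges $0$ and $1$. There are $4k-1$ segments, of which $2k-2$ equal $\mathsf 0$ and $2k-2$ equal $\mathsf 1$. Hence half of the letters are ones. No change occurs between two segments, so the number of changes is tripled.

Number the segments from $0$. The three copies occupy the segments $i$, $k+2i$ and $3k-1+i$. These lie in the disjoint ranges $[0,k-1]$, $[k,3k-2]$ and $[3k-1,4k-2]$. A given segment therefore holds a copy for at most one value of $i$, and the bound on the probability of a change is divided by $k$.

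As hidden state take $i$, together with the state of the current copy when there is one. This is a Markov chain. At a given time at most one value of $i$ needs the second component, so the width grows by at most $k-1$.
\end{proof}

We also need a sequence of destinations with exact marginals and bounded discrepancy. This is a form of unbiased rounding (compare \cite[Theorem 3]{DFKO}); we include the short argument in order to obtain the Markov property.

\begin{lemma}\label{round}
There are random nodes $V_1,V_2,\dots$, each with law $\mu$, whose count vectors $\Gamma_j(x)=|\{i\le j:V_i=x\}|$ form a Markov chain and satisfy
$$
\lfloor j\mu(x)\rfloor\le\Gamma_j(x)\le\lceil j\mu(x)\rceil,\qquad j\ge0,\ x\in\calS .
$$
\end{lemma}

\begin{proof}
Fix $J$ and consider the following network. For $1\le j\le J$, a source $j$ supplies one unit and has an arc, with bounds $0$ and $1$, to each vertex $(j,x)$. An arc with bounds $\lfloor j\mu(x)\rfloor$ and $\lceil j\mu(x)\rceil$ goes from $(j,x)$ to $(j+1,x)$. The vertices $(J+1,x)$ are merged into a sink.

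The flow with values $\mu(x)$ and $j\mu(x)$ on the two kinds of arcs is feasible. A flow polytope with integer data has integer vertices \cite[Chapter 19]{Sc}, so this flow is a mixture of integer flows. This gives $V_1,\dots,V_J$ with the required marginals and bounds. A subsequential weak limit as $J\to\infty$ gives an infinite sequence.

Finally, replace $(\Gamma_j)$ by the Markov chain that has the same laws of the pairs $(\Gamma_{j-1},\Gamma_j)$. All the other required properties depend only on these laws.
\end{proof}

\begin{theorem}\label{upper}
Let $\alpha,\beta>0$ satisfy $\sigma\ge0$, and let the law of $X(0)$ be arbitrary.
\begin{itemize}
\item[a.] If $\gamma\le0$, there is an $(\alpha,\beta)$-sampler with constant memory $2^{N+2}N^2$. Almost surely, $\|L_t-\mu\|$ is $O(t^{-\alpha})$ if $\gamma<0$ and $O(t^{-\alpha}\sqrt{\log t})$ if $\gamma=0$.
\item[b.] If $\sigma>0$, there is an $(\alpha,\beta)$-sampler with memory $O(\log t)$.
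\item[c.] For every $\eta>0$ there is an $(\alpha,\beta)$-sampler with memory $O(t^\eta)$.
\end{itemize}
In parts b and c, almost surely $\|L_t-\mu\|\le Ct^{-\alpha}$ for all $t\ge1$, with a deterministic constant $C$.
\end{theorem}

\begin{proof}
For a sufficiently large constant $C_0$, put
$$
\ell_j=2\lceil C_0\,j^{(1-\alpha)/\alpha}\rceil,\qquad W_j=\lceil j^{\beta/\alpha}\rceil,\qquad j\ge1 .
$$
We shall choose switches $\omega^{(j)}$ of length $\ell_j$ and width $w_j$, with $Q_j$ changes, in which each index is a change with probability at most $1/W_j$. The switches, the sequence $(V_j)$ of Lemma \ref{round} and $X(0)$ are taken independent.

Divide time into \emph{slots} of $N$ instants, each with a destination. During a slot the process starts from the previous destination, follows a fixed shortest path to the current one, and waits there. The first slot leads from $X(0)$ to $V_1$. The other slots are grouped into blocks, the $j$-th of which has $\ell_j$ slots. Slot $i$ of block $j$ has destination $V_j$ if $\omega^{(j)}_i=0$ and $V_{j+1}$ if $\omega^{(j)}_i=1$.

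This process is consistent with $G$. In block $j$, take as hidden state $(\Gamma_j,V_j,V_{j+1})$, the current state of the switch, and the previous letter (set to $0$ in the first slot of the block). This is a Markov chain with at most $2^{N+1}N^2w_j$ states, and together with $t$ it determines $X(t)$. In the initial slot we use $(X(0),V_1)$.

If $t$ is in block $j$, then $j\asymp t^\alpha$, $\ell_j\asymp t^{1-\alpha}$ and $W_j\asymp t^\beta$. Each destination has law $\mu$, and $X(t)$ equals the current destination unless the index of the slot is a change. Hence
$$
\|\mathcal L(X(t))-\mu\|\le 1/W_j=O(t^{-\beta}).
$$

Let $\ell_j/2+\Delta_j$ be the number of ones in $\omega^{(j)}$, and set
$$
D_J(x)=\sum_{j\le J}\Delta_j\big(\one_{\{V_{j+1}=x\}}-\one_{\{V_j=x\}}\big).
$$
For $t$ in block $J+1$, counting destinations gives
\begin{align*}
t\,(L_t(x)-\mu(x))={}&\frac N2\sum_{j\le J}\ell_j\big(\one_{\{V_j=x\}}+\one_{\{V_{j+1}=x\}}-2\mu(x)\big)\\
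&+ND_J(x)+O\Big(\ell_{J+1}+\sum_{j\le J}Q_j\Big).
\end{align*}
By Lemma \ref{round}, the partial sums of the terms multiplying $\ell_j$ are bounded. As $\ell_j$ is nondecreasing, summation by parts shows that the first sum is $O(\ell_J)$. In all three parts we shall have $Q_j=O(j^{\sigma/\alpha})$, so that $\sum_{j\le J}Q_j=O(t^{\alpha+\sigma})=O(t^{1-\alpha})$. Therefore
\begin{equation}\label{emp}
t\,(L_t(x)-\mu(x))=ND_J(x)+O(t^{1-\alpha}),
\end{equation}
with a deterministic implied constant.

For part a, take $\omega^{(j)}=0^{\ell_j/2-\Delta_j}1^{\ell_j/2+\Delta_j}$, with $\Delta_j$ uniform on $\{-W_j,\dots,W_j\}$. This is a switch when $C_0$ is large, because $\beta\le1-\alpha$. Its letters form a Markov chain, so $w_j=2$, and $Q_j=1$. Hoeffding's inequality, applied conditionally on $(V_j)$, gives
$$
\PP\Big(|D_J(x)|>\lambda\Big(\sum_{j\le J}W_j^2\Big)^{1/2}\Big)\le2e^{-\lambda^2/2}.
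$$
The square root is $O(t^{\alpha/2+\beta})=O(t^{1-\alpha+\gamma})$, so \eqref{emp} yields tightness. The almost sure bounds follow from the Borel--Cantelli lemma with $\lambda=2\sqrt{\log J}$.

For part b, fix $k\ge2$ with $\beta\log4\le\sigma\log k$, and use in block $j$ the switch of Lemma \ref{switch} with $d=\lceil\log_kW_j\rceil$. For part c, fix $d\ge\beta/\eta$ and use it with $k=1+\lceil W_j^{1/d}\rceil$. In both cases
$$
W_j\le k^d=O(j^{\beta/\alpha}),\qquad Q_j\le4^d=O(j^{\sigma/\alpha}).
$$
Since $\beta+\sigma\le1-\alpha$, the length of the switch is at most $\ell_j$ when $C_0$ is large. Pad it to length $\ell_j$ with equally many zeros on the left and ones on the right. Then $\Delta_j=0$, and \eqref{emp} gives the deterministic bound. The width is $O(\log t)$ in part b and $O(t^{\beta/d})$ in part c.
\end{proof}

\begin{example}
In \cite[Example 1]{CD}, $G$ is a path with four nodes and $\mu$ is uniform on its two ends. Choose $V_1$ with a fair coin and let $V_j$ alternate between the ends. The estimates in the proof of part a apply unchanged. Given the coin, $X$ is a Markov chain on $\calS$. Thus $\alpha=\beta=2/5$ is attained by tossing one coin and then running one of two Markov chains consistent with $G$.
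\end{example}

We turn to the lower bounds. Lemma \ref{switch} shows that random crossing times need not make the occupation time random, so we have to prove that this cancellation is expensive.

Identify a word $\omega\in\{0,1\}^T$ with the function $\omega(s)=\omega_{\lfloor s\rfloor}$ on $[0,T)$. For real $s\in[0,T]$ and an interval $I=[a,b]\subset[0,T]$, define
$$
S_\omega(s)=\int_0^s\omega,\qquad
\theta_\omega(I)=\frac{S_\omega(b)-S_\omega(a)}{b-a},\qquad
\phi_\omega(I)=\min\{\theta_\omega(I),1-\theta_\omega(I)\}.
$$
We call $\theta_\omega(I)$ the \emph{density} of $\omega$ on $I$.

\begin{definition}
A family $\calF\subset\{0,1\}^T$ is \emph{$(n,r)$-thin on $I$} if there is no $s\in I$ at which $n+1$ words of $\calF$ have values $S_\omega(s)$ pairwise more than $r$ apart.
\end{definition}

The first step is to extract a thin family from any sampler. We use the Kolmogorov--Rogozin inequality \cite{Ro} (see also \cite[Chapter 2]{Pe}): there is an absolute constant $c_*$ such that, for independent real variables $Y_j$ and $0<\rho\le R$,
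\begin{equation}\label{KR}
\sup_y\PP\Big(\Big|\sum_jY_j-y\Big|\le R\Big)\le c_*\frac R\rho\Big(\sum_j\inf_y\PP(|Y_j-y|>\rho)\Big)^{-1/2}.
\end{equation}

\begin{lemma}\label{reduce}
If $X$ is an $(\alpha,\beta)$-sampler, then $\sigma\ge0$. If $X$ also has memory $m$, there are constants $C,\kappa>0$ with the following property. For every large $t$, with $n=m(t)$, there exist an integer $T\le t$, a number $r\in[1,Ct^{1-3\alpha/2}]$, a probability $\nu$ on $\{0,1\}^T$ and a family $\calF\subset\{0,1\}^T$ such that:
\begin{itemize}
\item[(P1)] each index is a change with $\nu$-probability at most $Ct^{-\beta}$;
\item[(P2)] $\calF$ is $(n,r)$-thin on $[0,T]$, and $\nu(\calF)\ge1/(2n^2)$;
\item[(P3)] every $\omega\in\calF$ has $\phi_\omega([0,T])\ge\kappa$ and at most $Ct^\sigma$ changes.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\alpha<1$. Indeed, a sampler with $\alpha\ge1$ is also a $(3/4,\beta)$-sampler, and the argument below excludes this.

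Let $A$ be a component of $G[\supp\mu]$. Put $p=\mu(A)\in(0,1)$, $\kappa=\frac12\min\{p,1-p\}$, $\xi_s=\one_{\{X(s)\in A\}}$ and $\varepsilon=1/20$. By tightness there is $C_1>0$ such that $R=C_1t^{1-\alpha}$ satisfies
\begin{equation}\label{tight}
\PP(s\|L_s-\mu\|>R)\le\varepsilon,\qquad1\le s\le t .
\end{equation}
Set $T=\lceil2R/\kappa\rceil$, $B=\lfloor t/(2T)\rfloor\asymp t^\alpha$, and $t_j=t-(B-j)T$ for $0\le j\le B$. Note that $t_0\ge t/2$. For $1\le j\le B$ let $\omega^j$ be the word $(\xi_s:t_{j-1}\le s<t_j)$. Let $Y_j$ be its number of ones and $Q_j$ its number of changes. By \eqref{tight} at $t_{j-1}$ and $t_j$, we have $|Y_j-pT|\le\kappa T$ with probability at least $1-2\varepsilon$. Hence
\begin{equation}\label{bal}
\PP(\phi_{\omega^j}([0,T])<\kappa)\le2\varepsilon .
\end{equation}

\emph{Number of changes.} If $\xi_{s-1}\ne\xi_s$, consistency forces $X(s-1)$ or $X(s)$ to lie outside $\supp\mu$. So each index of $\omega^j$ is a change with probability at most $\delta=C_2t^{-\beta}$, and $\sum_jQ_j\le2t\|L_t-\mu\|$. Let
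$$
Q=\varepsilon^{-1}\min\{\delta T,\,2R/B\}=O(t^\sigma).
$$
Then
\begin{equation}\label{few}
\frac1B\sum_j\PP(Q_j>Q)\le2\varepsilon .
\end{equation}
If the minimum is $\delta T$, this follows from Markov's inequality. Otherwise, by \eqref{tight}, $\sum_jQ_j\le2R$ with probability at least $1-\varepsilon$, and on this event at most $\varepsilon B$ of the $Q_j$ exceed $Q$.

By \eqref{bal} and \eqref{few}, some nonconstant word has at most $Q$ changes. Thus $Q\ge1$ for all large $t$, which proves $\sigma\ge0$.

\emph{Concentration within a block.} Suppose now that $X$ has memory $m$, with hidden chain $Z$. Put $\rho=2c_*R/\sqrt{\varepsilon B}\asymp t^{1-3\alpha/2}$. Since $0<\alpha\le1/2$, we have $1\le\rho\le R$ for large $t$. Define
$$
f_j=\min_y\PP\big(|Y_j-y|>\rho\mid Z(t_{j-1}),Z(t_j)\big).
$$
Let $\calG$ be the $\sigma$-field generated by $(Z(s):s\le t_0)$ and $Z(t_1),\dots,Z(t_B)$. Given $\calG$, the $Y_j$ are independent, and the law of $Y_j$ depends only on $Z(t_{j-1})$ and $Z(t_j)$. Moreover $tL_t(A)-\sum_jY_j$ is $\calG$-measurable.

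By \eqref{tight} and Markov's inequality, $\PP(|tL_t(A)-tp|\le R\mid\calG)\ge1/2$ with probability at least $1-2\varepsilon$. On this event \eqref{KR} gives $\sum_jf_j\le4c_*^2R^2/\rho^2=\varepsilon B$. Therefore $B^{-1}\sum_j\EE f_j\le3\varepsilon$. Using \eqref{bal} and \eqref{few}, we can fix $j$ such that
\begin{equation}\label{goodj}
\PP(\phi_{\omega^j}([0,T])<\kappa)+\PP(Q_j>Q)+2\EE f_j\le10\varepsilon=\tfrac12 .
\end{equation}

\emph{The hidden state tracks the partial sums.} We follow the proof of L\'evy's maximal inequality. Write $S=S_{\omega^j}$ and $Z_s=Z(t_{j-1}+s)$. Condition on $(Z_0,Z_T)=(a,b)$; the process $(Z_s)_{0\le s\le T}$ is still a Markov chain. Let $y$ attain the minimum in $f_j$. Let $g_s(z)$ be $y$ minus a median of $S(T)-S(s)$ given $Z_s=z$.

Consider the first integer $s\le T$, if there is one, with $|S(s)-g_s(Z_s)|>\rho$. By the Markov property, with conditional probability at least $1/2$ the increment $S(T)-S(s)$ deviates weakly from its median in the same direction. In that case $|S(T)-y|>\rho$. Hence the event
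\begin{equation}\label{track}
|S(s)-g_s(Z_s)|\le\rho\quad\text{for }s=0,\dots,T
\end{equation}
fails with conditional probability at most $2f_j$.

By \eqref{goodj}, with probability at least $1/2$ we have at once \eqref{track}, $Q_j\le Q$ and $\phi_{\omega^j}([0,T])\ge\kappa$. For one of the at most $n^2$ pairs $(a,b)$, the intersection of this event with $\{(Z_0,Z_T)=(a,b)\}$ has probability at least $1/(2n^2)$. Let $\calF$ be the set of values of $\omega^j$ on this intersection, and let $\nu$ be the unconditional law of $\omega^j$.

For real $s$, among any $n+1$ words of $\calF$ there are two whose partial sums at time $\lfloor s\rfloor$ are within $\rho$ of the same number $g_{\lfloor s\rfloor}(z)$. At time $s$ these partial sums differ by at most $r=2\rho+1$. So $\calF$ is $(n,r)$-thin, and (P1)--(P3) hold.
\end{proof}

We now show that a thin family has many changes in one short interval. Given a probability $\nu$ on $\{0,1\}^T$, put
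$$
\Phi(\calF,I)=\sum_{\omega\in\calF}\nu(\omega)\,\phi_\omega(I).
$$
The next lemma is the heart of the argument. It shrinks $I$ by a large factor $K$. Either $\Phi$ loses only a factor that does not depend on $K$, or one of the $n$ states is used up.

\begin{lemma}\label{zoom}
Let $K\ge50$ be an integer, and let $\calF\ne\emptyset$ be $(n,r)$-thin on an interval $I$ with $|I|\ge2Kr>0$. There are $\calF'\subset\calF$ and an interval $I'\subset I$ of length $|I|/K$ for which one of the following holds:
\begin{itemize}
\item[(1)] $\Phi(\calF',I')\ge2^{-16}\,\Phi(\calF,I)$;
\item[(2)] $\Phi(\calF',I')\ge2^{-16}K^{-1}\Phi(\calF,I)$, and $\calF'$ is $(n-1,r)$-thin on $I'$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $u=|I|/(2K)\ge r$ and $h=100u\le|I|$. We use two consequences of the intermediate value theorem, valid for any fixed word.
\begin{itemize}
\item[(F1)] An interval $J$ with $|J|\ge u$ contains an interval with the same density and with length in $[u/2,u]$. To see this, cut $J$ into $\lceil|J|/u\rceil$ equal parts and slide a window from the least dense part to the densest.
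\item[(F2)] Suppose two adjacent intervals have length at least $u$, one with density at most $1/2$ and the other with density at least $1/2$. Then their union contains an interval of length at least $u$ and density $1/2$. To see this, interpolate linearly between the two intervals.
\end{itemize}

Call $s\in I$ \emph{narrow} if $|S_\omega(s)-S_{\omega'}(s)|\le h/16$ for all $\omega,\omega'\in\calF$. Choose $s_0<\dots<s_{q+1}$, with $q\ge0$ maximal, so that $I=[s_0,s_{q+1}]$, the times $s_1,\dots,s_q$ are narrow, and each \emph{gap} $H_i=[s_i,s_{i+1}]$ has length at least $h$. By maximality, every narrow time in a gap is within $h$ of an endpoint of that gap. For a union $U$ of gaps, define
$$
\psi_\omega(U)=\max\{\phi_\omega(J):J\subset U\text{ an interval},\ |J|\ge u\},\qquad
\Psi(U)=\sum_{\omega\in\calF}\nu(\omega)\psi_\omega(U).
$$

\emph{Step 1: some union $U$ of at most five gaps has $\Psi(U)\ge\Phi(\calF,I)/4$.}

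If $q\le1$, take $U=I$. Otherwise fix one word of $\calF$, and let $a_i$ be its density on $H_i$ for $1\le i\le q-1$. Both endpoints of these gaps are narrow, so
$$
|\theta_\omega(H_i)-a_i|\le1/8,\qquad\omega\in\calF,\ 1\le i\le q-1 .
$$
If some $a_i$ lies in $[1/4,3/4]$, take $U=H_i$; then $\psi_\omega(U)\ge1/8\ge\phi_\omega(I)/4$ for all $\omega\in\calF$. If one of two consecutive $a_i$ is below $1/4$ and the other is above $3/4$, let $U$ be the union of the two gaps; then $\psi_\omega(U)=1/2$ by (F2).

In the remaining case we may assume, exchanging $0$ and $1$ if necessary, that all the $a_i$ are below $1/4$. Then $\phi_\omega=\theta_\omega$ on each of $H_1,\dots,H_{q-1}$ and on their union $M$. So $\Phi(\calF,M)$ is a weighted average of the numbers $\Phi(\calF,H_i)$, and one of these gaps, $H_{i^*}$, has $\Phi(\calF,H_{i^*})\ge\Phi(\calF,M)$. Take
$$
U=H_0\cup H_1\cup H_{i^*}\cup H_{q-1}\cup H_q .
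$$
If $\omega\in\calF$ has density at least $1/2$ on $H_0$ or on $H_q$, then $\psi_\omega(U)=1/2$ by (F2). If not, $\phi_\omega(I)$ is a weighted average of $\phi_\omega(H_0)$, $\phi_\omega(M)$ and $\phi_\omega(H_q)$. In both cases $\phi_\omega(I)\le\psi_\omega(U)+\phi_\omega(M)$. Summing over $\omega$ gives
$$
\Phi(\calF,I)\le\Psi(U)+\Phi(\calF,H_{i^*})\le2\Psi(U).
$$

\emph{Step 2: choice of $I'$ and $\calF'$.}

Cut $I$ into $2K$ closed intervals of length $u$, and call the union of two consecutive ones a \emph{cell}. There are $2K-1$ cells, each of length $|I|/K$. By (F1), each $\omega\in\calF$ has an interval $J_\omega\subset U$, with length in $[u/2,u]$, such that $\phi_\omega(J_\omega)=\psi_\omega(U)$. Choose a cell $I_\omega\supset J_\omega$. The quantity $|J|\phi_\omega(J)$ is monotone under inclusion, so $\phi_\omega(I_\omega)\ge\psi_\omega(U)/4$. Hence
\begin{equation}\label{cells}
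\sum_{\omega\in\calF}\nu(\omega)\phi_\omega(I_\omega)\ge\Phi(\calF,I)/16 .
\end{equation}

Call a cell \emph{exceptional} if it contains a narrow time that belongs to $U$. Such a cell meets $[s_i-h,s_i+h]$, where $s_i$ is one of the at most ten endpoints of the gaps forming $U$. Each of these intervals meets at most $203$ cells, so there are fewer than $2^{11}$ exceptional cells. If the words with exceptional $I_\omega$ contribute at least half of the sum in \eqref{cells}, then (1) holds with $\calF'=\calF$ and some exceptional cell $I'$.

Otherwise some non-exceptional cell $I'$ that meets $U$ satisfies $\Phi(\calF,I')\ge\Phi(\calF,I)/(64K)$. Take $s\in I'\cap U$. This time is not narrow, so the values $S_\omega(s)$, $\omega\in\calF$, span an interval of length greater than $h/16$. Split $\calF$ into two parts according to the side of the midpoint of this interval on which $S_\omega(s)$ falls. One part, $\calF'$, has $\Phi(\calF',I')\ge\Phi(\calF,I)/(128K)$.

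Let $\omega^*$ be a word whose value at $s$ is the extreme one on the other side. For every $\omega\in\calF'$, the function $|S_{\omega^*}-S_\omega|$ exceeds $h/32$ at $s$. It is $1$-Lipschitz, so it exceeds $h/32-2u>r$ throughout $I'$. At any time in $I'$, the word $\omega^*$ can therefore be added to any subset of $\calF'$ whose values are pairwise more than $r$ apart. Thus $\calF'$ is $(n-1,r)$-thin on $I'$, and (2) holds.
\end{proof}

\begin{lemma}\label{flux}
Let $T\ge2$ and $r\ge1$, and let $\calF$ be $(n,r)$-thin on $[0,T]$. Suppose that $\phi_\omega([0,T])\ge\kappa>0$ for all $\omega\in\calF$, and that each index is a change with $\nu$-probability at most $\delta$.
\begin{itemize}
\item[a.] For every integer $K\ge50$, we have $\kappa\,\nu(\calF)\le2\delta r\,K^n\,T^{16/\log_2K}$.
\item[b.] If every word of $\calF$ has at most $Q$ changes, where $Q\ge1$ is an integer, then $\nu(\calF)\le C\delta r\,(n^2\log_2T)^Q$, with $C$ depending only on $Q$ and $\kappa$.
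\end{itemize}
\end{lemma}

\begin{proof}
For part a, we may assume $\nu(\calF)>0$. Starting from $(\calF,[0,T])$, apply Lemma \ref{zoom} repeatedly until the interval has length less than $2Kr$. There are at most $\log_KT$ steps. Since $\Phi$ stays positive, the family stays nonempty, so alternative (2) is used at most $n-1$ times. The final pair $(\calF^*,I^*)$ therefore satisfies
$$
\Phi(\calF^*,I^*)\ge T^{-16/\log_2K}\,K^{-(n-1)}\,\kappa\,\nu(\calF).
$$
A word with $\phi_\omega(I^*)>0$ has a change in $I^*$, and $I^*$ contains at most $2Kr+1$ integers. So $\Phi(\calF^*,I^*)\le\frac12(2Kr+1)\delta\le2Kr\delta$, and part a follows.

For part b, we locate a change of each $\omega\in\calF$ by a procedure with few possible outcomes. Call $(a,b)$ a \emph{bracket} for $\omega$ if $0\le a<b<T$ and $\omega(a)\ne\omega(b)$. Each letter occupies at most $Q$ runs of $\omega$, and hence has a run of length at least $\kappa T/Q$. So $\omega$ has a bracket whose endpoints are multiples of $\kappa T/Q$. There are at most $(1+Q/\kappa)^2$ such pairs, and we start from one of them.

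Given a bracket $(a,b)$, let $x\le y$ be the first and last changes in $(a,b]$. The point
$$
c=a+\big|\{s\in[a,b]:\omega(s)=\omega(a)\}\big|
$$
lies in $[x,y]$. It equals either $a+S_\omega(b)-S_\omega(a)$ or $b-S_\omega(b)+S_\omega(a)$. By thinness, at each time $s$ all the values $S_\omega(s)$, $\omega\in\calF$, are within $r$ of a fixed set of at most $n$ numbers. Thus $c$ is within $2r$ of a point $\tilde c$ taken from a set that has at most $2n^2$ elements and depends only on $(a,b)$.

If $y-x\le r$, we stop; then $\omega$ has a change within $3r$ of $\tilde c$. Otherwise let $d$ be the power of two with $y-x\le d<2(y-x)$. The interval $(x,y)$ is longer than $d/2$ and is contained in $[\tilde c-3d,\tilde c+3d]$. It therefore contains a point $e=\tilde c+id/2$ with $i\in\{-6,\dots,6\}$. One of $(a,e)$ and $(e,b)$ is a bracket, and it contains fewer changes than $(a,b)$. We continue with that bracket.

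The procedure stops within $Q$ rounds. Given the current bracket, a round has $O(n^2\log_2T)$ possible outcomes, with an absolute implied constant. So the final point $\tilde c$ belongs to a set of at most $C'(n^2\log_2T)^Q$ points that does not depend on $\omega$, where $C'=C'(Q,\kappa)$. At most $7r$ integers lie within $3r$ of a given point, and a union bound proves part b.
\end{proof}

\begin{theorem}\label{lower}
Let $\alpha,\beta>0$ and let $X$ be an $(\alpha,\beta)$-sampler.
\begin{itemize}
\item[a.] We have $\sigma\ge0$, that is, $\alpha\le1/2$ and $\alpha+\beta\le1$.
\item[b.] If $X$ has memory $m$ and $\gamma>0$, then
$$
\liminf_{t\to\infty}\frac{m(t)}{\log_2t}\ge\frac{\gamma^2}{65}.
$$
\item[c.] If $X$ has memory $m$, $\gamma>0$ and $\sigma=0$, then there is $\eta>0$, depending on $X$, such that $m(t)\ge t^\eta$ for all large $t$.
\end{itemize}
\end{theorem}

\begin{proof}
Part a is contained in Lemma \ref{reduce}, and it implies $\gamma\le\alpha/2\le1/4$. For the other parts, take the objects given by that lemma, with $n=m(t)$ and $\delta=Ct^{-\beta}$. By \eqref{param}, $\delta r=O(t^{-\gamma})$.

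For part b, apply Lemma \ref{flux}, part a, with $K=2^{\lceil32/\gamma\rceil}$. Since $T\le t$, it gives
$$
\frac{\kappa}{2n^2}=O\big(t^{-\gamma/2}K^n\big).
$$
Thus $n\lceil32/\gamma\rceil+2\log_2n\ge\frac\gamma2\log_2t-O(1)$. The lower limit of $n/\log_2t$ is therefore at least $\gamma^2/(64+2\gamma)\ge\gamma^2/65$.

For part c, property (P3) with $\sigma=0$ bounds the number of changes by an integer $Q$ that does not depend on $t$. Lemma \ref{flux}, part b, gives
$$
\frac1{2n^2}=O\big(t^{-\gamma}(n^2\log_2t)^Q\big).
$$
Hence any positive $\eta<\gamma/(2Q+2)$ has the required property.
\end{proof}

\begin{rem}
If $\|L_t-\mu\|=O(t^{-\alpha})$ almost surely, or in expectation, then the tightness condition of Definition \ref{def:sampler} holds. So Theorem \ref{lower} also covers these modes of convergence. Of the condition on $\mathcal L(X(t))$, its proof uses only that $\PP(X(t)\notin\supp\mu)=O(t^{-\beta})$.
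\end{rem}

\subsection{A remark on product graphs}

Bounded memory can be described with the strong product used in \cite{CD}. Suppose $X$ is consistent with $G$ and has constant memory $m$. After labelling the hidden states by $1,\dots,m$, the pair $(X,Z)$ is a Markov chain consistent with $G\boxtimes K_m$, where $K_m$ is the complete graph. Conversely, for any finite graph $H$, the first coordinate of a Markov chain consistent with $G\boxtimes H$ is consistent with $G$ and has bounded memory.

Theorems \ref{upper} and \ref{lower} therefore say exactly what an auxiliary factor can achieve. Over all finite $H$ and all nonhomogeneous Markov chains consistent with $G\boxtimes H$, the exponents attainable by the first coordinate are those with $\alpha\le1/2$ and $3\alpha+2\beta\le2$. A single complete graph, whose size depends only on $N$, attains all of them.

\section{Conclusions}

For a target with disconnected support on a finite connected graph, the attainable polynomial rates do not depend on the graph or on the target. When the same rate is asked of the empirical distribution and of the law, the limit is $t^{-2/5}$ for finitely many hidden states and $t^{-1/2}$ for arbitrary processes. Every exponent strictly between the two costs order $\log t$ states, that is, $\log_2\log t+O(1)$ bits.

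We have not determined the best constant in front of $\log t$ in case $(iii)$. In our construction it diverges as $\sigma\to0$ with $\gamma$ bounded away from zero, whereas the constant in the lower bound stays bounded. We also leave open the least constant memory that suffices in case $(ii)$.

\end{document}
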